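\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Group Variable Selection via a Thinned Hierarchical Lasso:\\
The Oracle Property Below the Exact Recovery Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When predictors come in groups, one often wants to select both groups and
variables within groups. Zhou and Zhu (2010) proved that an adaptive
hierarchical lasso does so with the oracle property, provided that the non-zero
coefficients are bounded away from zero. Later work lowered the signal strength
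to the order needed for exact recovery of the true model. We show that exact
recovery is not the limit. By discarding borderline variables at random and
rescaling those that remain, we obtain an estimate that removes every zero
coefficient and estimates every linear contrast as the oracle does, at signal
strengths where no method can identify the true model. With $s$ signals among
$N$ candidates, it needs $\sqrt{2\log N-\log s}+\sqrt{\log s}$ standard errors,
against $\sqrt{2\log N}+\sqrt{2\log s}$ for exact recovery. These formulas apply
at both levels of the hierarchy. The result holds under the likelihood
conditions of Zhou and Zhu, and in Gaussian linear models with many more
predictors than observations. For linear models with sub-Gaussian errors we
prove that both boundaries are minimax optimal, constants included.
\end{abstract}

\begin{quote}\small
{\bf Keywords}: Exact recovery; Group selection; Inverse probability weighting;
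Oracle property; Signal strength
\end{quote}

\section{Introduction}

Suppose that we have $n$ observations on a response and $P$ predictors, and that
the response depends on the predictors through
\[
 \sum_{k=1}^{K}\sum_{j=1}^{p_k}\beta_{kj}x_{kj}.
\]
The predictors form $K$ disjoint groups. A group may hold the basis functions
of one covariate, or the genes of one pathway. Let $\beta^0$ be the true
coefficient vector and $\cA$ its support. Let $\cB$ index the zero coefficients
in non-zero groups, let $\cC$ index the coefficients in zero groups, and put
$\cD=\cB\cup\cC$.

The lasso (Tibshirani 1996) does not use the groups, and the group lasso (Yuan
and Lin 2006) keeps or drops each group whole. Huang et al.\ (2009) and Zhou and
Zhu (2010) introduced penalties that select at both levels. The adaptive
hierarchical lasso of Zhou and Zhu maximizes
\begin{equation}\label{eq:hl}
 Q_n(\beta)=L_n(\beta)-n\lambda_n\sum_{k=1}^K
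 \Big(\sum_{j=1}^{p_k}w_{kj}|\beta_{kj}|\Big)^{1/2},
\end{equation}
where $L_n$ is the log-likelihood. Their Theorem 4 assumes that $P^5/n\to0$ and
that the non-zero coefficients exceed a fixed constant. For suitable weights it
gives a local maximizer $\hat\beta$ with the {\it oracle property} of Fan and Li
(2001) and Fan and Peng (2004):
\begin{align}
 &\Pr(\hat\beta_{\cD}=0)\to1, \label{eq:o1}\\
 &\sqrt n\,A_nI_n^{1/2}(\hat\beta_{\cA}-\beta^0_{\cA})\to{\cal N}(0,G).
 \label{eq:o2}
\end{align}
Here $I_n$ is the Fisher information of the true submodel, and $A_n$ is any
sequence of matrices with a fixed number of rows and $A_nA_n\T\to G$.

How weak may the signals be? Without groups, Fan and Lv (2011) and Fan, Xue and
Zou (2014) allowed them to tend to zero. The strongest result with groups that
we know of is due to Liu et al.\ (2025). It concerns the linear model with
groups of size $p$, of which $S$ are non-zero, and $Sr$ non-zero coefficients.
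With unit noise level, they prove the oracle property for an iterative
thresholding method when the non-zero coefficients and groups satisfy
\begin{equation}\label{eq:liu}
 n(\beta^0_{kj})^2\ge C\Big\{\frac{\log K}{r}+\log(Sp)\Big\},\qquad
 n\|\beta^0_k\|^2\ge C\{\log K+r\log(Sp)\}
\end{equation}
for a large constant $C$. They also give lower bounds of these orders for exact
recovery of $\cA$. For $s$ signals among $N$ ungrouped normal means, the exact
recovery boundary is known with its constant: it is $\sqrt{2\log N}+\sqrt{2\log
s}$ (Butucea et al.\ 2018; Gao and Stoev 2020). Butucea et al.\ (2023) study the
selection of whole groups.

These oracle theorems share a limitation. Each of them recovers $\cA$ exactly,
so none can reach below the exact recovery boundary. Yet
(\ref{eq:o1})--(\ref{eq:o2}) permit a small, random set of important variables
to be missed. The difficulty is that every miss shrinks the estimate toward
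zero, and these errors accumulate in a contrast that involves many coefficients.

In this paper we offset that bias by random thinning. We obtain the oracle
property strictly below the exact recovery boundary, and we determine the
minimax boundary for each of the two tasks. If the groups have bounded size and
many of them are important, selection within groups needs half as many
observations for the oracle property as for exact recovery. With an orthogonal
design and few zeros inside the important groups, the ratio can be arbitrarily
small.

Section \ref{sec: method} defines the estimate and Section \ref{sec:alg} lists
its steps. Section \ref{sec:theory} gives the oracle property and the lower
bounds. Section \ref{sec:few} treats groups with few zeros, and Section
\ref{sec:disc} discusses related work and limitations. Proofs are collected in
the Appendix.

\section{Thinned Hierarchical Lasso}\label{sec: method}

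Let $p=\max_kp_k$. Take integers $1\le S\le K$ and $1\le r\le p$, and put
$s=Sr$. We measure the coefficients on the scale $\theta=\sqrt n\beta^0/\sigma$,
where the noise level $\sigma$ is specified in Section \ref{sec:theory}. Let
$\Theta(\mu,\rho)$ be the set of $\beta^0$ that have at most $S$ non-zero
groups, have at most $r$ non-zero entries in each group, and satisfy
\[
 |\theta_{kj}|\ge\mu\ \text{ if }\theta_{kj}\ne0,\qquad
 \|\theta_k\|\ge\rho\ \text{ if }\theta_k\ne0.
\]
We always take $\rho\ge\sqrt r\mu$; in (\ref{eq:liu}) there is equality. All
these quantities except $\sigma$ may depend on $n$.

Level 1 of the hierarchy consists of variables and level 2 of groups. Put
\[
 (N_1,s_1,m_1)=(Sp,\,Sr,\,\mu),\qquad
 (N_2,s_2,m_2)=\Big(K\binom pr,\,S,\,\rho\Big).
\]
For $\gamma\in\{1/2,1\}$ and $N\ge t\ge1$, define
\begin{equation}\label{eq:psi}
 \Psi_\gamma(N,t)=u+v,\qquad
 u=\sqrt{2\log N-2(1-\gamma)\log t},\qquad v=\sqrt{2\gamma\log t}.
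\end{equation}
Then $u\ge v$ and $2\log N\le\Psi_\gamma^2\le8\gamma\log N$. The two boundaries
are
\[
 \mu^*_\gamma=\Psi_\gamma(N_1,s_1),\qquad \rho^*_\gamma=\Psi_\gamma(N_2,s_2).
\]
The value $\gamma=1/2$ corresponds to the oracle property, and $\gamma=1$ to
exact recovery.

Suppose that $\mu>\mu_\gamma^*$ and $\rho>\rho_\gamma^*$. At level $\ell$, let
$u_\ell,v_\ell$ be given by (\ref{eq:psi}) at $(N_\ell,s_\ell)$, and put
\[
 h_\ell=(m_\ell-u_\ell-v_\ell)/3,\qquad
 \tau_\ell=u_\ell+h_\ell,\qquad \kappa_\ell=v_\ell+h_\ell.
\]
The inclusion probability at that level is the function
\begin{equation}\label{eq:pi}
 \pi_\ell(t)=\ind(t\ge\tau_\ell)\,
 \min\big\{1,\ s_\ell^{\gamma-1}e^{\kappa_\ell(t-\tau_\ell)}\big\}.
\end{equation}

We start from a preliminary estimate $\tilde\beta$ and let $Z=\sqrt
n\tilde\beta/\sigma$. Put $T_{kj}=|Z_{kj}|$, and let $T_k$ be the Euclidean norm
of the $\min(r,p_k)$ largest $T_{kj}$ in group $k$. Define
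\[
 \pi_{kj}=\min\{\pi_1(T_{kj}),\pi_2(T_k)\},\qquad
 \hA=\{(k,j):\pi_{kj}>0\}.
\]
For a set $B$ of variables, let $\tilde\beta^B$ be the fit that uses only those
variables. Thus $\tilde\beta^{\cA}$ is the oracle estimate. A maximum likelihood
fit $\tilde\beta^{\hA}$ is a local maximizer of (\ref{eq:hl}) with the weights
$w_{kj}=\ind(\pi_{kj}=0)$, for every $\lambda_n>0$, because the square root has
infinite slope at zero. The {\it thinned hierarchical lasso} is
\begin{equation}\label{eq:est}
 \hat\beta_{kj}=\frac{R_{kj}}{\pi_{kj}}\,\tilde\beta^{\hA}_{kj}
 \ \text{ for }(k,j)\in\hA,\qquad \hat\beta_{kj}=0\ \text{ otherwise},
\end{equation}
where, given the data, the $R_{kj}$ are independent Bernoulli$(\pi_{kj})$
variables. When $\gamma=1$, every $\pi_{kj}$ is 0 or 1 and
$\hat\beta=\tilde\beta^{\hA}$.

Dividing by an inclusion probability is the device of Horvitz and Thompson
(1952). It has been used to sparsify matrices (Achlioptas and McSherry 2007) and
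gradients (Wangni et al.\ 2018). Thresholding at two levels appears in Zhang et
al.\ (2023) and Liu et al.\ (2025).

\section{Algorithm}\label{sec:alg}

The estimate is computed in one pass:
\begin{itemize}
\item[1.] (Initialization) Compute $\tilde\beta$, and obtain $T_{kj}$ and $T_k$
by sorting within groups.
\item[2.] (Weights) Compute $\pi_{kj}$ and $\hA$.
\item[3.] (Fitting) Compute $\tilde\beta^{\hA}$.
\item[4.] (Thinning) Draw the $R_{kj}$ and return (\ref{eq:est}).
\end{itemize}

\subsection{Orthogonal Case}

We give an informal explanation of the boundary, ignoring logarithmic factors.
Consider $N$ independent normal means, of which $s$ equal $u+v$, and a threshold
at $u$. A signal is missed with probability $e^{-v^2/2}$. Exact recovery needs
this probability to be below $1/s$. The bias of the normalized sum of the
signals, however, is only $\sqrt s\,e^{-v^2/2}$. So $v^2=\log s$ is enough for
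(\ref{eq:o2}).

Now take $u^2=2\log N-\log s$. About $\sqrt s$ zero means pass the threshold,
which would violate (\ref{eq:o1}). Keeping borderline variables with probability
$s^{-1/2}$ removes all of them. Rescaling by $s^{1/2}$ prevents any new bias.
Since a signal is borderline with probability $s^{-1/2}$, the added variance is
of order $s^{-1/2}\cdot s^{1/2}=1$. A slightly stronger signal makes it vanish.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Oracle Property}

\subsubsection*{Problem Setup}

We consider four settings. Each has a matrix $I$ with eigenvalues in a fixed
interval $[C_1,C_2]$, where $C_1>0$. The first is the setting of Zhou and Zhu
(2010), which includes generalized linear models.
\begin{itemize}
\item[(M1)] Their conditions (A1)--(A3), recalled in the Appendix, hold, and
$P^5/n\to0$. Here $I$ is the Fisher information and $\sigma^2=1/C_1$. The
estimates $\tilde\beta$ and $\tilde\beta^B$ are the full and restricted maximum
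likelihood estimates. If $L_n$ is not concave, we mean the local maximizers near
$\beta^0$, whose existence is part of the result.
\end{itemize}
In the other settings $y=X\beta^0+\varepsilon$ and $\sigma^2=\sigma_0^2/C_1$.
\begin{itemize}
\item[(M2)] The design is fixed, $I=X\T X/n$, and $\E e^{a\T\varepsilon}\le
e^{\sigma_0^2\|a\|^2/2}$ for all $a$. The estimates $\tilde\beta$ and
$\tilde\beta^B$ are least squares estimates. Any $P\le n$ is allowed.
\item[(M3)] The rows of $X$ are independent ${\cal N}(0,I)$ vectors, and
$\varepsilon\sim{\cal N}(0,\sigma_0^2\Id)$ is independent of $X$. The matrix $I$
is known, and $s\log(nP)=o(n)$.
\item[(M4)] The model is that of (M3) with $I$ unknown, $s\log(nP)=o(\sqrt n)$
and $p=o(n)$.
\end{itemize}
Settings (M3) and (M4) allow $P\gg n$. There $\tilde\beta$ is a debiased lasso.
It is specified, together with $\tilde\beta^B$, in the proof of Lemma
\ref{lem:ver}.

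\begin{theorem}\label{thm:main}
Consider any of (M1)--(M4), and let $\gamma\in\{1/2,1\}$. Suppose that
$\beta^0\in\Theta(\mu,\rho)$, where $\mu\to\infty$, $\rho^2=O(r\log(nP))$ and,
for a fixed $\epsilon>0$,
\begin{equation}\label{eq:sig}
 \mu\ge(1+\epsilon)\mu^*_\gamma,\qquad \rho\ge(1+\epsilon)\rho^*_\gamma.
\end{equation}
Then the estimate (\ref{eq:est}) has the following properties.
\begin{enumerate}
\item[(a)] Sparsity: $\Pr(\hat\beta_{\cD}=0)\to1$.
\item[(b)] Oracle equivalence: for all non-random matrices $A_n$, with any
number of rows,
\[
 \sqrt n\,\|A_n(\hat\beta_{\cA}-\tilde\beta^{\cA}_{\cA})\|=o_p(\|A_n\|_F),
\]
where $\|\cdot\|_F$ is the Frobenius norm. In particular, (\ref{eq:o2}) holds in
(M1), (M3) and (M4). It holds in (M2) whenever it holds for the oracle estimate.
\item[(c)] Exact recovery: if $\gamma=1$, then
$\Pr(\hA=\cA,\ \hat\beta=\tilde\beta^{\cA})\to1$.
\end{enumerate}
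\end{theorem}

The upper bound on $\rho$ restricts only the tuning, since $\Theta(\mu,\rho)$
grows when $\mu$ and $\rho$ are lowered. Taking $A_n=\Id$ in (b) shows that
$\hat\beta$ is root-$(n/|\cA|)$ consistent. In (M1), therefore, the conclusions
of Zhou and Zhu's Theorem 4 hold for $\hat\beta$ with their constant lower bound
on the coefficients replaced by (\ref{eq:sig}). For $\gamma=1/2$ the first
inequality in (\ref{eq:sig}) allows coefficients as small as
\[
 \frac{1+\epsilon}{\sqrt{nC_1}}
 \Big\{\sqrt{2\log(Sp)-\log(Sr)}+\sqrt{\log(Sr)}\Big\}.
\]
Unlike the first bound in (\ref{eq:liu}), this does not involve $K$.

\subsection{Lower Bounds}

We next show that neither inequality in (\ref{eq:sig}) can be weakened, for
either value of $\gamma$. In place of (\ref{eq:o2}) we ask only for
\begin{equation}\label{eq:o3}
 \sqrt n\,a_n\T(\hat\beta_{\cA}-\beta^0_{\cA})=O_p(1)
 \quad\text{for all non-random unit vectors }a_n.
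\end{equation}
Estimates may be randomized and may depend on $S,r,\mu,\rho$. A property holds
{\it over} a class if it holds along every sequence of parameters and error laws
in that class.

\begin{theorem}\label{thm:low}
Consider (M2) with $I=\Id$, $\sigma_0=\sigma=1$ and $p_k=p$ for all $k$. Let
$r\ge2$ and $Sp\to\infty$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\mu\le(1-\epsilon)\mu^*_{1/2}$ or
$\rho\le(1-\epsilon)\rho^*_{1/2}$, no estimate satisfies (\ref{eq:o1}) and
(\ref{eq:o3}) over $\Theta(\mu,\rho)$ and the error laws of (M2).
\item[(b)] If $\mu\le(1-\epsilon)\mu^*_1$ or $\rho\le(1-\epsilon)\rho^*_1$, no
method recovers $\cA$ with probability tending to one over $\Theta(\mu,\rho)$,
even when the errors are known to be standard normal.
\item[(c)] If $m_\ell\le(1-\epsilon)\sqrt{2\log N_\ell}$ for $\ell=1$ or
$\ell=2$, the conclusion of (a) holds even when the errors are known to be
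standard normal.
\end{enumerate}
\end{theorem}

For example, let $p\ge r\ge2$ be fixed, $K\to\infty$ and $S=K^\vartheta$ with
$0<\vartheta\le1$. To first order, the squared boundaries are as follows.
\begin{center}
\begin{tabular}{l|c|c}
\hline\hline
 & Within groups & Between groups\\
\hline
Oracle property & $4\log S$ & $(\sqrt{2-\vartheta}+\sqrt\vartheta)^2\log K$\\
Exact recovery & $8\log S$ & $2(1+\sqrt\vartheta)^2\log K$\\
\hline\hline
\end{tabular}
\end{center}
Between the two rows, Theorems \ref{thm:main} and \ref{thm:low}(b) show that the
oracle property holds while exact recovery is impossible. This happens already
in the normal linear model.

\section{Groups with Few Zeros}\label{sec:few}

Important groups are sometimes close to ``all-in-all-out'', so that $\cB$ is
much smaller than $\cA$. With an orthogonal design, the number of non-zero
coefficients then drops out of the first condition altogether.

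Suppose that $|\cB|\le N$ with $N\ge1$, and take $r=p$ and $\gamma=1/2$. We make
two changes to the method: we set $N_1=s_1=N$, and we delete the indicator from
$\pi_1$ in (\ref{eq:pi}).

\begin{theorem}\label{thm:few}
Consider the model of Theorem \ref{thm:low} with $r=p$, and the parameters in
$\Theta(\mu,\rho)$ with $|\cB|\le N$.
\begin{enumerate}
\item[(a)] If $\mu\to\infty$, $\mu\ge(2+\epsilon)\sqrt{\log N}$ and
$\rho\ge(1+\epsilon)\rho^*_{1/2}$, the modified estimate has properties (a) and
(b) of Theorem \ref{thm:main}.
\item[(b)] If $N\to\infty$, $N\le S(p-1)$ and $\mu\le(2-\epsilon)\sqrt{\log N}$,
no estimate satisfies (\ref{eq:o1}) and (\ref{eq:o3}) over this class and the
error laws of (M2).
\item[(c)] If $\mu\le(1-\epsilon)\sqrt{2\log(Sp)}$, exact recovery over this
class is impossible, even for $N=1$ and normal errors.
\end{enumerate}
\end{theorem}

So when $\log N=o(\log(Sp))$, the oracle property needs coefficients of smaller
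order than exact recovery does.

\section{Discussion}\label{sec:disc}

We have shown that the oracle property for grouped variables has its own signal
boundary, which lies below that of exact recovery, and that a thinned
hierarchical lasso attains it. The closest earlier work is Liu et al.\ (2025).
The main differences are these:
\begin{itemize}
\item They reach the oracle property through exact recovery. Theorem
\ref{thm:main} with $\gamma=1/2$ covers signals for which that route is closed.
\item For exact recovery they obtain the order of the boundary. We obtain the
constants at both levels, and we cover general likelihoods as well as linear
models.
\item In two respects their setting is wider. They allow fixed designs with
$P>n$ under a restricted isometry condition, and they bound only the total
number of non-zero coefficients.
\end{itemize}

Our results have some limitations. The tuning uses $S,r,\mu,\rho$ and $\sigma$.
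The constants are optimal in the worst case over designs, and a particular
correlated design may admit smaller ones. Finally, the proof of Theorem
\ref{thm:low}(a) uses normal errors from which a rare event has been removed.
When the errors are known to be exactly normal, Theorems \ref{thm:main} and
\ref{thm:low}(c) locate the oracle boundary within a factor $\sqrt2$, and
exactly when $\log s_\ell=o(\log N_\ell)$. We have not determined the constant
in the remaining normal case.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank
matrix approximations. {\it J. ACM} 54.
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of
Lasso and Dantzig selector. {\it Ann. Statist.} 37.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. (2023). Variable
selection, monotone likelihood ratio and group sparsity. {\it Ann. Statist.} 51.
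\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable
selection with Hamming loss. {\it Ann. Statist.} 46.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96.
\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
NP-dimensionality. {\it IEEE Trans. Inform. Theory} 57.
\item Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a
diverging number of parameters. {\it Ann. Statist.} 32.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded
concave penalized estimation. {\it Ann. Statist.} 42.
\item Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery
in high dimensions. {\it Bernoulli} 26.
\item Horvitz, D. and Thompson, D. (1952). A generalization of sampling without
replacement from a finite universe. {\it J. Amer. Statist. Assoc.} 47.
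\item Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge
approach for variable selection. {\it Biometrika} 96.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and
hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}
15.
\item Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the
double sparse model: sufficient and necessary signal conditions.
arXiv:2501.04551.
\item Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and
adaptive noisy compressed sensing. {\it IEEE Trans. Inform. Theory} 66.
\item Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue
properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.} 11.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
{\it J. Roy. Statist. Soc. B} 58.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of
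random matrices. In {\it Compressed Sensing}, Cambridge University Press.
\item Wangni, J., Wang, J., Liu, J. and Zhang, T. (2018). Gradient
sparsification for communication-efficient distributed optimization. {\it
NeurIPS} 31.
\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression
with grouped variables. {\it J. Roy. Statist. Soc. B} 68.
\item Zhang, Y., Li, Z., Liu, S. and Yin, J. (2023). A minimax optimal approach
to high-dimensional double sparse linear regression. arXiv:2305.04182.
\item Zhou, N. and Zhu, J. (2010). Group variable selection via a hierarchical
lasso and its oracle property. arXiv:1006.2871.
\end{description}}

\section*{Appendix}

The positive constants $c,C$ do not depend on $n$ and may change from line to
line. Inequalities are for large $n$. We write ``w.h.p.'' for ``with probability
tending to one'', and we often index variables by a single letter.

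\subsection*{Regularity Conditions}

The conditions of Zhou and Zhu (2010) used in (M1) are the following.
\begin{itemize}
\item[(A1)] The observations are i.i.d.\ from an identifiable family with common
support. The score has mean zero, and its covariance $I$ equals minus the
expected Hessian.
\item[(A2)] The eigenvalues of $I$ lie in $[C_1,C_2]$. Products of two score
components, and second derivatives of the log-density, have uniformly bounded
second moments.
\item[(A3)] On a neighborhood of $\beta^0$, the third derivatives of the
log-density are dominated by functions with uniformly bounded second moments.
\end{itemize}
As is implicit in their proofs, the neighborhood contains a ball around
$\beta^0$ whose radius is of larger order than $\sqrt{P/n}$.

We prove Theorem \ref{thm:main} from two consequences of (M1)--(M4).
\begin{itemize}
\item[(C1)] There is a random vector $\xi$ such that the event
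$\cE=\{\|Z-\theta-\xi\|_\infty\le1\}$ holds w.h.p., and
\[
 \E e^{a\T\xi}\le\exp\{(1+o(1))\|a\|^2/2\}
\]
uniformly over the $a$ with $\|a\|\le2\rho$ that are supported in at most two
groups.
\item[(C2)] There is a random vector $\zeta$, with $\E e^{a\T\zeta}\le
e^{C\|a\|^2}$ for $\|a\|\le2\rho$, that has the following property. Let $\phi^B$
be the vector supported on $B$ with $(I\phi^B)_B=(I\theta+\zeta)_B$. Then
\[
 \max\big\{\|\sqrt n\tilde\beta^B/\sigma-\phi^B\|:\ |B|\le2s,\
 \|\theta_{B^c}\|^2\le|\cA|\big\}=o_p(1).
\]
\end{itemize}

\begin{lemma}\label{lem:ver}
If $\rho^2=O(r\log(nP))$, each of (M1)--(M4) implies (C1) and (C2). In (M1),
(M3) and (M4) the oracle estimate satisfies (\ref{eq:o2}).
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:ver}}

{\it Setting (M1).} Let $g_i$ be the score of observation $i$ at $\beta^0$, and
let $g=n^{-1/2}\sum_ig_i$. By (A2), $\E\|g_i\|^4\le CP^2$. Put
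\[
 g_i'=g_i\,\ind(\|g_i\|\le n^{3/8}),\qquad
 \zeta=\frac1{\sigma\sqrt n}\sum_i(g_i'-\E g_i'),\qquad \xi=I^{-1}\zeta.
\]
Some $g_i$ is truncated with probability at most $CP^2n^{-1/2}\to0$, and $\sqrt
n\|\E g_1'\|\le CP^2n^{-5/8}\to0$. Hence $\|g/\sigma-\zeta\|=o_p(1)$.

For $\|a\|\le2\rho$, the summands of $a\T\xi$ and $a\T\zeta$ are bounded by
$C\rho n^{-1/8}\to0$. Also $\mathrm{Cov}(\xi)\preceq
I^{-1}/\sigma^2\preceq\Id$. A centered variable $V$ with $|V|\le t$ satisfies
$\E e^V\le\exp(e^t\E V^2/2)$. This gives both exponential moment bounds.

Let $t_n\to\infty$ slowly. On the ball $\|\beta-\beta^0\|\le t_n\sqrt{P/n}$,
(A2) and (A3) give
\[
 \sup\|n^{-1}\nabla^2L_n(\beta)+I\|
 =O_p(P/\sqrt n)+O_p(P^{3/2})\,t_n\sqrt{P/n}.
\]
Consequently, on the same ball,
\[
 \sup\|n^{-1/2}\nabla L_n(\beta)-g+\sqrt nI(\beta-\beta^0)\|
 =O_p(t_n^2P^{5/2}/\sqrt n)=o_p(1).
\]
Uniformly over all $B$ with $\|\theta_{B^c}\|^2\le P$, we have
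$\|\phi^B-\theta\|\le C(\|\theta_{B^c}\|+\|\zeta\|)=O_p(\sqrt P)$. Fix
$\delta>0$, and consider the vectors $\beta$ supported on $B$ with $\|\sqrt
n\beta/\sigma-\phi^B\|=\delta$. By the last display, w.h.p.\ the gradient of
$L_n$ points inward on this sphere, for all such $B$ at once. So there is a
restricted local maximizer inside it, and it is unique in the ball because $L_n$
is strictly concave there. This proves (C2). Taking $B$ to be the set of all
variables proves (C1). Finally, (\ref{eq:o2}) for the oracle follows from
Lyapunov's theorem, because $\E\|g_1\|^4/n\to0$.

{\it Setting (M2).} Take $\zeta=X\T\varepsilon/(\sigma\sqrt n)$ and
$\xi=I^{-1}\zeta$. Both conditions hold with no remainder.

For the last two settings, write $L=\log(nP)$. We use two standard facts about
Gaussian designs with eigenvalues in $[C_1,C_2]$.
\begin{itemize}
\item With $n'$ observations and $sL=o(n')$, the lasso $\bar\beta$ with penalty
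level a large multiple of $\sqrt{L/n'}$ has $\ell_2$ error $O_p(\sqrt{sL/n'})$
and $\ell_1$ error $O_p(s\sqrt{L/n'})$ (Bickel, Ritov and Tsybakov 2009;
Raskutti, Wainwright and Yu 2010).
\item Over any $J$ principal submatrices of order at most $d$, where $d+\log
J=o(n)$, the largest operator norm error of the sample covariance matrix is
$O_p(\sqrt{(d+\log J)/n})$ (Vershynin 2012, Theorem 5.39, and a union bound).
\end{itemize}

{\it Setting (M3).} We split the sample, as Ndaoud and Tsybakov (2020) do.
Compute $\bar\beta$ from $\lceil\sqrt{nsL}\rceil=o(n)$ observations. With the
other $n_1$ observations, put
\[
 \tilde\beta=\bar\beta+n_1^{-1}\sum_iI^{-1}x_i(y_i-x_i\T\bar\beta).
\]
Let $\tilde\beta^B$ minimize $(\beta-\tilde\beta)\T I(\beta-\tilde\beta)$ over
the vectors supported on $B$. There is a sequence $\delta_n\to0$ with
$\|\bar\beta-\beta^0\|\le\delta_n$ w.h.p. Put $\xi=Z-\theta$ on this event and
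$\xi=0$ otherwise, and let $\zeta=I\xi$. On the event there are no remainders.

Given such a $\bar\beta$, the error $a\T(\tilde\beta-\beta^0)$ is an average of
$n_1$ independent centered products of two jointly normal variables. Each
product has variance at most $(\sigma^2+C\delta_n^2)\|a\|^2$ and sub-exponential
norm at most $C\|a\|$. Expanding the cumulant generating function gives, for
$\|a\|\le c\sqrt n$,
\[
 \log\E e^{a\T\xi}\le(1+o(1))\|a\|^2/2+C\|a\|^3/\sqrt n.
\]
Since $\rho^2=o(n)$, (C1) and (C2) follow. Lyapunov's theorem, applied given
$\bar\beta$, gives (\ref{eq:o2}) for the oracle.

{\it Setting (M4).} We adapt the construction of Javanmard and Montanari (2014).
Let $H=X\T X/n$ and $\delta_n=\{(p+L)/n\}^{1/4}$. Let $W$ minimize the largest
absolute entry of $WH-\Id$, subject to the convex constraints
\[
 a\T WHW\T a\le(1+\delta_n)\|a\|^2/C_1
 \quad\text{for all $a$ supported in at most two groups}.
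\]
Put $\tilde\beta=\bar\beta+WX\T(y-X\bar\beta)/n$, where $\bar\beta$ uses all the
data, and let $\tilde\beta^B$ be the least squares fit.

The vector $\xi=WX\T\varepsilon/(\sigma\sqrt n)$ satisfies the moment bound in
(C1) given $X$. By the second fact, applied to the vectors $I^{-1}x_i$, the
matrix $I^{-1}$ is feasible w.h.p. By Bernstein's inequality, the entries of
$I^{-1}H-\Id$ are uniformly $O_p(\sqrt{L/n})$. Therefore
\[
 \|Z-\theta-\xi\|_\infty
 =\sqrt n\,\|(WH-\Id)(\beta^0-\bar\beta)\|_\infty/\sigma
 =O_p(sL/\sqrt n)=o_p(1).
\]
Next let $\zeta=X\T\varepsilon/(\sigma\sqrt n)$. Then $\E
e^{a\T\zeta}=(1-C_1a\T Ia/n)^{-n/2}\le e^{C\|a\|^2}$ for $\|a\|\le c\sqrt n$,
and
\[
 \sqrt n\tilde\beta^B_B/\sigma-\theta_B
 =H_{BB}^{-1}(H_{B,\cA\setminus B}\,\theta_{\cA\setminus B}+\zeta_B).
\]
The vector $\phi^B_B-\theta_B$ is the same expression with $I$ in place of $H$.
Uniformly over the sets in (C2), the difference is
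$O_p(\sqrt{sL/n})\,O_p(\sqrt{sL})=o_p(1)$. Lyapunov's theorem applied to
$\zeta_{\cA}$ gives (\ref{eq:o2}) for the oracle.

\bigskip
The next lemma treats the two levels together. A {\it unit} is either a variable
in $\cA\cup\cB$ (level 1) or a group (level 2). It is {\it active} if its
coefficients are not all zero, and {\it null} otherwise. We regard a unit as a
set $U$ of coordinates; for an active group, $U$ holds only the non-zero
coordinates. Let $T_U$ be the statistic of the unit and $x_U=\|\theta_U\|$. When
a unit is given, $\ell,m,h,\tau,\kappa$ refer to its level. Put $M_1=N_1$ and
$M_2=K$. By (\ref{eq:sig}) and $\rho\ge\sqrt r\mu$,
\[
 cm\le h\le\kappa\le\tau\le m=\tau+\kappa+h,\qquad r=o(\rho^2).
\]

\begin{lemma}\label{lem:chern}
Under (C1) and the conditions on $\mu,\rho$ in Theorem \ref{thm:main}, there are
variables $Y_U\ge0$ and numbers $y_U$ with the following properties.
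\begin{enumerate}
\item[(i)] If $U$ is active, then $Y_U\ge e^{-\kappa(T_U-\tau)}$ on $\cE$, and
$y_U\le s_\ell^{-\gamma}e^{-cmx_U}$.
\item[(ii)] If $U$ is null, then $Y_U\ge e^{\tau(T_U-\tau)}$ on $\cE$, and
$y_U\le s_\ell^{1-\gamma}M_\ell^{-1}e^{-cm^2}$.
\item[(iii)] $\E Y_U\le y_U$, and $\E Y_UY_{U'}\le y_Uy_{U'}$ if $U$ and $U'$
are disjoint.
\end{enumerate}
Moreover, w.h.p.\ no null group has more than $r$ members in $\hA$.
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:chern}}

Each $Y_U$ will be a positive combination of terms $e^{a\T\xi}$, with $a$
supported on $U$ and $\|a\|\le(1+o(1))\rho$. We let $y_U$ be the bound obtained
by applying (C1) to each term. Squared norms add over disjoint supports, so
(iii) follows. Let $d=1$ at level 1 and $d=\sqrt r$ at level 2. In both cases
$d=o(m)$.

If $U$ is active, put $a=\theta_U/x_U$. On $\cE$ we have $T_U\ge a\T Z\ge
x_U+a\T\xi-d$. Take $Y_U=\exp\{-\kappa(x_U+a\T\xi-d-\tau)\}$. Then
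\[
 y_U=\exp\{-\kappa^2/2-\kappa(x_U-m+h)+o(m^2)\}.
\]
Since $\kappa^2/2\ge\gamma\log s_\ell$ and $x_U-m+h\ge(h/m)x_U$, this gives (i).

For a null variable, take $Y_U=\sum_\pm\exp\{\tau(\pm\xi_U+1-\tau)\}$. For null
groups we use nets. Let $B$ have at most $r+1$ elements. Rescaling a
$(1/\mu)$-net of the unit sphere gives a set ${\cal V}_B$ of at most
$(3\mu)^{r+1}=e^{o(\rho^2)}$ vectors supported on $B$, each of norm
$(1-1/\mu)^{-1}$, such that $\|\xi_B\|\le\max_{a\in{\cal V}_B}a\T\xi$. Take
\[
 Y_U=\sum_B\sum_{a\in{\cal V}_B}\exp\{\tau(a\T\xi+d-\tau)\},
\]
where $B$ runs over the subsets of group $k$ of size $\min(r,p_k)$. At both
levels,
\[
 y_U\le(N_\ell/M_\ell)\exp\{-\tau^2/2+o(m^2)\}.
\]
Since $e^{-\tau^2/2}\le s_\ell^{1-\gamma}N_\ell^{-1}e^{-h^2/2}$, this gives
(ii).

If a null group has more than $r$ members in $\hA$, its $r+1$ largest $T_{kj}$
have norm at least $t=(\tau_1^2+\tau_2^2)^{1/2}\le\sqrt2\rho$. There are at most
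$pN_2$ such sets of variables. By the nets and Chernoff's bound, this occurs on
$\cE$ with probability at most
\[
 pN_2\,e^{-t^2/2+o(\rho^2)}\le S^{-\gamma}s^{1-\gamma}e^{-c\rho^2}
 \le\sqrt r\,e^{-c\rho^2}\to0.
\]

\bigskip
We also need to know how selection errors spread through a correlated design.
Define a vector $\eta$ and a non-random $|\cA|\times P$ matrix $\Gamma$ by
\[
 \eta_{\cA}=I_{\cA\cA}^{-1}\zeta_{\cA},\qquad
 \eta_{\cD}=\zeta_{\cD}-I_{\cD\cA}\eta_{\cA},\qquad
 \Gamma=\big(I_{\cA\cA}^{-1},\ -I_{\cA\cA}^{-1}I_{\cA\cD}\big).
\]
The operator norm of $\Gamma$ is bounded.

\begin{lemma}\label{lem:fit}
Let $B$ be any set of variables, and let $F$ be the symmetric difference of $B$
and $\cA$. There is a vector $z$ supported on $F$ such that
\begin{equation}\label{eq:fit1}
 (\phi^B-\phi^{\cA})_{\cA}=\Gamma z,\qquad \|z\|\le C\|(\theta+\eta)_F\|.
\end{equation}
Furthermore, for every $U\subseteq\cA$,
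\begin{equation}\label{eq:fit2}
 \|\phi^B_U\|^2\le C\Big\{\|(\theta+\eta)_U\|^2
 +\|z\|^2\sum_{l\in F\setminus U}\|\Gamma_{Ul}\|^2\Big\}.
\end{equation}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:fit}}

Put $w=\phi^B-\phi^{\cA}$, $z_{\cA}=(Iw)_{\cA}$ and $z_{\cD}=w_{\cD}$. Then
$w_{\cA}=\Gamma z$ and $\|z\|\le C\|w\|$. Since $Iw$ vanishes on $\cA\cap B$ and
$w$ vanishes on $\cD\setminus B$, the vector $z$ is supported on $F$. On
$\cA\setminus B$ we have $w_j=-(\theta_j+\eta_j)$. On $B\setminus\cA$ we have
$(Iw)_j=\eta_j$ and $\theta_j=0$. Hence
\[
 C_1\|w\|^2\le w\T Iw\le\|z\|\,\|(\theta+\eta)_F\|,
\]
which proves (\ref{eq:fit1}).

Let $V=U\cap F$ and $t=\Gamma_{U,F\setminus U}\,z_{F\setminus U}$, so that
$w_U=\Gamma_{UV}z_V+t$. The matrix $\Gamma_{VV}$ is a principal submatrix of
$I_{\cA\cA}^{-1}$, so its inverse has bounded norm. The rows in $V$ therefore
give $\|z_V\|\le C(\|w_V\|+\|t\|)$, and so $\|w_U\|\le C(\|w_V\|+\|t\|)$. Now
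$w_V=-(\theta+\eta)_V$ and $\phi^{\cA}_U=(\theta+\eta)_U$. Bounding $\|t\|$ by
the Cauchy--Schwarz inequality gives (\ref{eq:fit2}).

\subsection*{Proof of Theorem \ref{thm:main}}

{\it Part (a).} Since $\kappa\le\tau$, a null unit has $\pi_\ell(T_U)\le
s_\ell^{\gamma-1}Y_U$ on $\cE$. There are at most $M_\ell$ null units at level
$\ell$. Lemma \ref{lem:chern}, including its last assertion, gives
\[
 \Pr(\hat\beta_{\cD}\ne0)\le o(1)+e^{-c\mu^2}+re^{-c\rho^2}\to0.
\]

{\it Part (c).} Call a unit {\it misclassified} if it is active with $T_U<\tau$,
or null with $T_U\ge\tau$. On $\cE$ this implies $Y_U\ge1$. By Lemma
\ref{lem:chern}, $s_\ell\le M_\ell$ and $\sqrt re^{-c\rho^2}\to0$,
\begin{equation}\label{eq:y}
 \max_Uy_U=o(s^{-1/2}),\qquad
 \sum_{U\text{ at level }\ell}y_U\le2s_\ell^{1-\gamma}e^{-cm_\ell^2}.
\end{equation}
If $\gamma=1$, then w.h.p.\ no unit is misclassified, which proves (c).

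{\it Part (b): the selection errors.} Apply Lemma \ref{lem:fit} with $B=\hA$.
Every $l\in F$ belongs to a misclassified unit, and at most two units contain
$l$. Hence
\begin{equation}\label{eq:marg}
 \max_l\Pr(\{l\in F\}\cap\cE)=o(s^{-1/2}).
\end{equation}
Level $\ell$ has at most $\min(s_\ell,|\cA|)$ active units, so
\[
 \E\big(\|\theta_F\|^2\,\ind(\cE)\big)\le\sum_{U\text{ active}}x_U^2y_U
 =o(1)\min(\sqrt s,|\cA|).
\]

Each $\eta_j$ is a non-random linear form in $\zeta$ with bounded norm. Also
$\log(Sp)\le\mu^2$ and $\log P\le\rho^2$. By (C2) and Chernoff's bound, w.h.p.
\begin{equation}\label{eq:eta}
 \max_{j\in\cA\cup\cB}|\eta_j|\le C\mu,\qquad \max_j|\eta_j|\le C\rho.
\end{equation}
By (\ref{eq:y}), level $\ell$ has $O_p(\sqrt{s_\ell}\,e^{-cm_\ell^2})$
misclassified units. W.h.p.\ each misclassified group contributes at most
$r\le\rho^2$ elements to $F$. Therefore $|F|+\|\eta_F\|^2=o_p(\sqrt s)$, and
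(\ref{eq:fit1}) gives
\begin{equation}\label{eq:z}
 \|z\|^2=o_p(\sqrt s).
\end{equation}
These bounds also show that w.h.p.\ $\hA$ is one of the sets in (C2). Writing
$\tilde\theta=\sqrt n\tilde\beta^{\hA}/\sigma$, we obtain
$\|\tilde\theta-\phi^{\hA}\|=o_p(1)$.

{\it Part (b): the fit.} Let $e_l$ be the $l$th coordinate vector. By
(\ref{eq:marg}),
\[
 \sum_{l\in F}\|A_n\Gamma e_l\|^2=o_p(s^{-1/2})\|A_n\|_F^2.
\]
Together with (\ref{eq:z}) and the Cauchy--Schwarz inequality, this gives
$\|A_n\Gamma z\|=o_p(\|A_n\|_F)$. By (\ref{eq:fit1}) and (C2), the assertion of
(b) holds with $\tilde\beta^{\hA}$ in place of $\hat\beta$.

{\it Part (b): the thinning.} Let $\hat\theta=\sqrt n\hat\beta/\sigma$. Given
the data, the differences $\hat\theta_j-\tilde\theta_j$ are independent and
centered. Thus
\begin{equation}\label{eq:var}
 \E\big(\|A_n(\hat\theta-\tilde\theta)_{\cA}\|^2\mid\text{data}\big)
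 =\sum_{j\in\cA\cap\hA}\|A_ne_j\|^2\,\tilde\theta_j^2\,(1/\pi_j-1),
\end{equation}
where $\pi_j$ is the inclusion probability of variable $j$. Let $\cE'$ be the
event that $\cE$ and (\ref{eq:eta}) hold, $\|z\|^2\le\sqrt s$, and
$\|\tilde\theta-\phi^{\hA}\|\le1$. It holds w.h.p.

On $\cE'$, let $j\in\cA\cap\hA$. By (\ref{eq:pi}) and $\gamma\ge1/2$,
\[
 1/\pi_j-1\le\sum_{U\ni j}\sqrt{s_\ell}\,Y_U,
\]
where the sum is over the two units containing $j$. Fix one of them, and let
$l\in F\setminus U$. The group of $j$ is not misclassified, because $j\in\hA$.
So a misclassified unit containing $l$ is either $\{l\}$ or another group, and
in both cases it is disjoint from $U$. Hence (\ref{eq:fit2}) gives
\[
 \tilde\theta_j^2\le C\Big\{x_U^2+m^4+\sqrt s\sum_l\|\Gamma_{Ul}\|^2
 \sum_{U'\ni l,\ U'\cap U=\emptyset}Y_{U'}\Big\}.
\]
Here $\sum_l\|\Gamma_{Ul}\|^2\le C|U|\le Cm^2$. Multiply by $\sqrt{s_\ell}\,Y_U$
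and take expectations. Lemma \ref{lem:chern}(iii) and (\ref{eq:y}) give
\[
 \E\big\{\tilde\theta_j^2(1/\pi_j-1);\ j\in\hA,\ \cE'\big\}
 \le C\sum_{U\ni j}\sqrt{s_\ell}\,y_U\,x_U^4
 \le C\sum_{U\ni j}x_U^4e^{-cmx_U}\to0
\]
uniformly in $j\in\cA$. So (\ref{eq:var}) is $o_p(\|A_n\|_F^2)$, which proves
the first assertion of (b). The normal limit follows on applying it to
$A_nI_n^{1/2}$ and using Lemma \ref{lem:ver}.

\bigskip
For the lower bounds we use a sequence model $Z=\theta+\xi$ with $M$ units. Each
unit consists of $r_0$ blocks of $b$ coordinates. A {\it pattern} $B$ chooses
one coordinate from each block, and $e_B$ is the unit vector with equal positive
entries on $B$. At most $s_0\le M$ units are active, and an active unit has mean
$xe_B$ for some pattern $B$ and some $x>0$. Put $N=Mb^{r_0}$. In this model we
read (\ref{eq:o3}) with $\hat\theta-\theta$ in place of $\sqrt
n(\hat\beta-\beta^0)$.

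\begin{lemma}\label{lem:low}
Suppose that $r_0=o(\log N)$ and $\log M\ge c\log N$. Fix $\epsilon\in(0,1/2)$,
and allow all means with $x\ge(1-2\epsilon)\Psi_\gamma(N,s_0)$ in each active
unit.
\begin{enumerate}
\item[(i)] For $\gamma=1$ and standard normal $\xi$, exact recovery over this
class is impossible.
\item[(ii)] For $\gamma=1/2$, no estimate satisfies (\ref{eq:o1}) and
(\ref{eq:o3}) over this class and the laws with $\E e^{a\T\xi}\le
e^{\|a\|^2/2}$. If $s_0=1$, the standard normal law alone suffices.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:low}}

Suppose that such a method exists. A limit statement that holds along every
sequence holds uniformly, so we may average it over priors. Put
$m=(1-\epsilon)\Psi_\gamma(N,s_0)$; then $m/\sqrt{r_0}\to\infty$. After passing
to a subsequence, one of two cases holds.

{\it Case 1: $\log s_0=o(\log N)$.} Here $m^2/2\le(1-c)\log N$. Let
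$Q_1,\dots,Q_N$ be the normal laws with a single active unit of mean $me_B$, and
let $Q_0$ be the standard normal law. Under $Q_i$, w.h.p.\ no zero coordinate is
selected. Each non-zero coordinate is selected w.h.p.; for (ii) this follows
from (\ref{eq:o3}) and $m/\sqrt{r_0}\to\infty$. By Markov's inequality there is
a sequence $\delta_n\to0$ such that w.h.p.\ at most $\delta_nr_0$ non-zero
coordinates are missed.

The selected set thus determines a list $\cal L$ of at most $b^{\delta_nr_0}\le
N^{\delta_n}$ indices, with $\min_iQ_i(i\in{\cal L})\to1$. Under $Q_i$, w.h.p.\
$dQ_i/dQ_0\le\exp(m^2/2+m^{3/2})$. Therefore
\[
 \frac1N\sum_iQ_i(i\in{\cal L})\le o(1)+N^{\delta_n-1}\exp(m^2/2+m^{3/2})\to0,
\]
a contradiction.

{\it Case 2: $\log s_0\ge c\log N$.} Let $u,v$ be the quantities in
(\ref{eq:psi}) at $(N,s_0)$, multiplied by $1-\epsilon$. Then $m=u+v$ and
\begin{equation}\label{eq:uv}
 u^2/2+(1/\gamma-1)v^2/2=(1-\epsilon)^2\log N.
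\end{equation}

{\it Step 1: a rare event.} Put $t=u/\sqrt{r_0}\to\infty$. We use only
$b'=\min(b,\lceil e^{(t-1)^2/2}\rceil)$ coordinates in each block, and give the
others mean zero. Since $t^2/2\ge(1-\epsilon)^2\log b$ and $\log M\ge c\log N$,
the number $N'=M(b')^{r_0}$ satisfies
\begin{equation}\label{eq:Nprime}
 \log N'\ge\log M+(1-\epsilon)^2r_0\log b-o(\log N)
 \ge\{(1-\epsilon)^2+c\}\log N.
\end{equation}
Within one unit, let $Q_B={\cal N}(me_B,\Id)$ and
\[
 W_B=\{z:\ t-1\le z_j\le t\text{ for }j\in B,\ \ |z_j|<t-1\text{ for }j\notin
 B\}.
\]
These sets are disjoint. Under $Q_B$, each condition with $j\in B$ has
probability between $\varphi(v/\sqrt{r_0}+1)$ and $\varphi(v/\sqrt{r_0})$, where
$\varphi$ is the standard normal density. By the choice of $b'$, the other
conditions in a block hold together with probability at least $1/4$. Hence
\begin{equation}\label{eq:delta}
 \delta:=Q_B(W_B)=e^{-v^2/2}N^{o(1)}\to0,\qquad
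 s_0\delta^{1/\gamma}=s_0^{1-(1-\epsilon)^2}N^{o(1)}\to\infty.
\end{equation}
On $W_B$ we have $u-\sqrt{r_0}\le e_B\T z\le u$. So on this set the density of
$Q_B$ relative to the standard normal law is at most
$e^{mu-m^2/2}=e^{(u^2-v^2)/2}$.

{\it Step 2: a second error law.} Let $Q_B^-$ be $Q_B$ conditioned on the
complement of $W_B$. By symmetry its mean is $m^-e_B$, where
\begin{equation}\label{eq:mean}
 m-(1-\delta)m^-=\int_{W_B}e_B\T z\,dQ_B\in[\,2\delta m/5,\ \delta m\,].
\end{equation}
Here we used $m/2\le u\le m$. In particular $m\le m^-\le2m$.

For a unit vector $a$, let $\psi$ be the cumulant generating function of
$a\T(Z-me_B)$ under $Q_B^-$. By the Cauchy--Schwarz inequality, removing $W_B$
changes the moment generating function and its first two derivatives by
$O(\sqrt\delta)$ on $[-1,1]$. So $\psi'(0)=O(\sqrt\delta)$, and
$\psi''=1+O(\sqrt\delta)$ on that interval. For all $x$ we also have $\psi(x)\le
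x^2/2-\log(1-\delta)$. Treating $|x|\le1$ and $|x|>1$ separately gives
\[
 \psi(x)-x\psi'(0)\le(1+C\sqrt\delta)\,x^2/2.
\]
Dividing all observations by $(1+C\sqrt\delta)^{1/2}$ therefore makes the error
laws admissible and leaves the means in the class. This rescaling affects
neither (\ref{eq:o1}) nor (\ref{eq:o3}), so we omit it from the notation.

{\it Step 3: the prior.} Independently, each unit is active with probability
$s_0/(2M)$. A null unit is standard normal. An active unit $k$ gets a uniform
pattern $B_k$ and a type $\omega_k=\pm1$. It has law $Q_{B_k}$ if $\omega_k=1$
and law $Q^-_{B_k}$ if $\omega_k=-1$. For $\gamma=1$ all types equal $1$. For
$\gamma=1/2$ we take $\Pr(\omega_k=1)=1/(2-\delta)$. W.h.p.\ the number of
active units lies between $s_0/4$ and $s_0$.

Call an active unit {\it weak} if $Z_k\in W_{B_k}$; it then has type $1$. Call a
unit {\it selected} if one of its coordinates is selected, and let $J$ be the
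number of selected weak units. Given the data and any auxiliary randomization,
the states of the units are independent. Let $\alpha_k$ be the posterior
probability that unit $k$ is null. The posterior probability that no null unit
is selected is at most $\exp(-\sum_{k\text{ selected}}\alpha_k)$. Hence
$\sum_{k\text{ selected}}\alpha_k=o_p(1)$.

Because the $W_B$ are disjoint, the posterior probability that unit $k$ is weak
is at most $\Lambda\alpha_k$, where
\[
 \Lambda=(s_0/N')\,e^{(u^2-v^2)/2}.
\]
By (\ref{eq:uv})--(\ref{eq:delta}), $\Lambda=o(s_0\delta^{1/\gamma})$. Markov's
inequality gives
\begin{equation}\label{eq:J}
 J=o_p(s_0\delta^{1/\gamma}).
\end{equation}
If $\gamma=1$, there are $(1+o_p(1))s_0\delta/2$ weak units, and exact recovery
selects all of them. This contradicts (\ref{eq:J}) and proves (i).

{\it Step 4: a biased contrast.} Let $\gamma=1/2$. For active $k$, put $\hat
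x_k=e_{B_k}\T\hat\theta_k$ and $x_k=e_{B_k}\T\theta_k\in\{m,m^-\}$. Sums below
are over active units. Apply (\ref{eq:o3}) with independent random signs
$\iota_k$, which gives $\sum\iota_k(\hat x_k-x_k)=O_p(\sqrt{s_0})$. By the
Paley--Zygmund inequality, such a sum has absolute value at least $\|\hat
x-x\|/2$ with conditional probability at least $3/16$. Hence $\|\hat
x-x\|=O_p(\sqrt{s_0})$, and
\begin{equation}\label{eq:norm}
 \|\hat x\|=O_p(m\sqrt{s_0}).
\end{equation}
The types are fixed by the choice of parameter and error law, so (\ref{eq:o3})
also gives $\sum\omega_k(\hat x_k-x_k)=O_p(\sqrt{s_0})$. By (\ref{eq:mean}),
\[
 \E(\omega_kx_k)=\frac{m-(1-\delta)m^-}{2-\delta}\ge\frac{\delta m}5.
\]
Chebyshev's inequality then gives
\[
 \sum\omega_k\hat x_k\ge s_0\delta m/20-O_p(m\sqrt{s_0}).
\]

Outside $W_B$, the measures $Q_B/(2-\delta)$ and $(1-\delta)Q_B^-/(2-\delta)$
coincide. So, given the data, the randomization, the active set and the
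patterns, the types of the active units that are not weak are independent fair
signs. By (\ref{eq:norm}), these units contribute $O_p(m\sqrt{s_0})$ to the last
sum. Since $\sqrt{s_0}\,\delta\to\infty$, it follows that w.h.p.
\[
 \sum_{k\text{ weak}}\hat x_k\ge s_0\delta m/40.
\]
But by (\ref{eq:J}) and (\ref{eq:norm}), the left side is at most $\sqrt
J\,\|\hat x\|=o_p(s_0\delta m)$. This contradiction proves (ii).

\subsection*{Proof of Theorem \ref{thm:low}}

Given a law for $\xi$, put $\varepsilon=X\xi/\sqrt n+g$, where $g$ is an
independent standard normal vector in the orthogonal complement of the columns
of $X$. Then (M2) holds, $Z=X\T y/\sqrt n=\theta+\xi$, and $g$ is only auxiliary
randomization. So Lemma \ref{lem:low} applies to any subclass of the form
described there. Coordinates outside its units get fixed means and independent
standard normal errors.

For (a) and (b), pass to a subsequence on which $\mu/\mu^*_\gamma$ has a limit
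in $[0,\infty]$. Suppose first that the limit is below one. In each of the first
$S$ groups, set one coordinate equal to $\rho$, and regard the other $p-1$
coordinates as candidates. Every group then meets its norm requirement, but it
may contain at most $r-1$ active candidates. We enforce this cap in one of two
ways.

Suppose that $r/\log(2S)\to\infty$. Apply Lemma \ref{lem:low} with $r_0=b=1$,
$M=S(p-1)$ and $s_0=S(r-1)$. The parameters in Case 1 respect the cap. Under the
prior in Case 2, the number of active candidates in a group is binomial with
mean $(r-1)/2$. The cap therefore fails with probability at most $Se^{-cr}\to0$,
and the proof is unchanged.

Otherwise $r=O(\log(2S))$ along a further subsequence, so $\log r=o(\log(Sp))$.
Take $r_0=b=1$, $M=S(p-1)$ and $s_0=S$. Case 1 again respects the cap. In Case 2
we modify the prior: independently over groups, with probability $1/2$ exactly
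one uniformly chosen candidate is active. Each candidate is still active with
probability $s_0/(2M)$. Steps 1, 2 and 4 are unchanged, and so is the count of
weak units. It remains to prove (\ref{eq:J}), for which Step 3 used independence
between candidates.

Let $\alpha_j$ be the posterior probability that candidate $j$ is null, and
$\alpha_k^0$ the posterior probability that group $k$ has no active candidate.
Thus $\alpha_j\ge\alpha^0_k$ for $j$ in group $k$. Comparing with this empty
state shows that the posterior probability that $j$ is weak is at most
$(p-1)^{-1}e^{(u^2-v^2)/2}\alpha_k^0\le\Lambda\alpha_j$. Let $f_k$ be the
posterior probability that group $k$ contains a selected null candidate. The
groups are independent, so $\sum_kf_k=o_p(1)$. A group with two selected
candidates has $f_k=1$, so w.h.p.\ there is no such group. Then $\sum_{j\text{
selected}}\alpha_j=\sum_kf_k=o_p(1)$, and (\ref{eq:J}) follows as before.

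In both constructions $\Psi_\gamma(M,s_0)=(1+o(1))\mu^*_\gamma$. With a small
enough $\epsilon$ in Lemma \ref{lem:low}, the parameters used lie in
$\Theta(\mu,\rho)$, and we obtain the conclusion.

Suppose next that the limit is at least one. Then
\begin{equation}\label{eq:red}
 (1-o(1))\sqrt{2r\log(Sp)}\le\sqrt r\mu\le\rho\le(1-\epsilon)\rho^*_\gamma.
\end{equation}
Since $(\rho_\gamma^*)^2\le8\log N_2$, this gives $r=o(\log N_2)$. Since
$\rho^*_\gamma\le\sqrt{2r\log p}+2\sqrt{2\log K}$, it also gives $\log K\ge
c\log N_2$. Apply Lemma \ref{lem:low} with $M=K$, $s_0=S$, $r_0=r$ and
$b=\lfloor p/r\rfloor$. We have $b^r\le\binom pr\le(2eb)^r$, so
$\Psi_\gamma(Kb^r,S)=(1+o(1))\rho^*_\gamma$. With a small enough $\epsilon$ in
the lemma, each active group has norm at least $\rho$ and $r$ entries of size at
least $\rho/\sqrt r\ge\mu$. This proves (a) and (b).

For (c), use the same reductions with $s_0=1$, noting that
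$\Psi_\gamma(N,1)=\sqrt{2\log N}$. Only Case 1 occurs, and it uses normal
errors.

\subsection*{Proof of Theorem \ref{thm:few}}

For (a), properties (i)--(iii) of Lemma \ref{lem:chern} hold with
$N_1=s_1=M_1=N$, by the same proof. Now $\tau_1=\kappa_1$. So, even without the
indicator, $\pi_1(T_U)\le N^{-1/2}Y_U$ for null variables and
$1/\pi_1(T_U)-1\le\sqrt N\,Y_U$ for active ones. Sparsity follows as in Theorem
\ref{thm:main}, because $|\cB|\le N$ and each group has $r$ members.

The fit equals $Z$ on $\hA$, and the oracle equals $Z$ on $\cA$. The set
$V=\cA\setminus\hA$ lies in the active groups with $T_k=\|Z_k\|<\tau_2$. Each
active group has this property with probability at most $S^{-1/2}e^{-c\rho^2}$.
Hence
\[
 \|Z_V\|^2=o_p(\sqrt S),\qquad
 \sum_{j\in V}\|A_ne_j\|^2=o_p(S^{-1/2})\|A_n\|_F^2,
\]
and the missed variables contribute $o_p(\|A_n\|_F)$. Finally, $\pi_\ell(T_U)<1$
implies $T_U\le\tau+\kappa/2\le m$, and then $|Z_j|\le m$ for $j\in U$. So the
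expectation of (\ref{eq:var}) is at most $\|A_n\|_F^2\sum_\ell
m_\ell^2e^{-cm_\ell^2}=o(\|A_n\|_F^2)$.

For (b), choose $N$ coordinates in the first $S$ groups, leaving out at least
one coordinate of each group. Set the other coordinates of these groups equal to
$\rho$. Apply Lemma \ref{lem:low}(ii) with $r_0=b=1$ and $M=s_0=N$, noting that
$\Psi_{1/2}(N,N)=2\sqrt{\log N}$. There is no cap to enforce, since $r=p$.

For (c), set one coordinate in each of the first $S$ groups equal to $\rho$. Set
the other $S(p-1)$ coordinates of these groups equal to
$m=(1-\epsilon)\sqrt{2\log(Sp)}$, except for a single zero. In terms of $m-Z_j$,
exact recovery locates one signal of size $m$ among $S(p-1)$ normal means. Case
1 of the proof of Lemma \ref{lem:low} shows that this is impossible.

\end{document}
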